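\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\LP}{\mathcal{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\post}[3]{\par\smallskip\noindent{\bf (#1)}\ #2\\ \hspace*{2em}In terms of worlds: #3\par}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Approximate Representation of Belief Revision Operators\\ by Systems of Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em representation theorem} in belief change applies to operators that satisfy its postulates without exception. We prove that the representation of two level credibility-limited revisions by systems of spheres tolerates exceptions. Consider a finite propositional language and an operator on a consistent belief set that satisfies closure and extensionality. Draw two independent inputs $\alpha$ and $\beta$ from a distribution in which each world is a model independently, with probability at most $1/2$ (bounded dependence is also allowed). If the remaining postulates, applied to $\alpha$, $\beta$ and $\alpha\vee\beta$, fail with probability $\varepsilon$, then a single sphere-based operator returns exactly the same belief set, except on inputs of total probability $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ as $\varepsilon\to0$. This bound does not depend on the size of the language, and its order is optimal. The same upper bound holds for AGM revisions and for credibility-limited revisions. No such result holds for arbitrary input distributions, or with partial orders in place of spheres.
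\end{abstract}

\section{Introduction}

The theory of {\em belief change} describes an agent in two ways. Postulates constrain her responses to new information, and constructions explain those responses by means of an underlying structure. Representation theorems connect the two descriptions. For the AGM model \cite{AGM85}, Grove \cite{Gro88} showed that an agent obeys the eight revision postulates exactly when she behaves as if the possible worlds were arranged in a {\em system of spheres}, according to their plausibility.

The AGM postulates have often been found too demanding, and the usual response is to weaken some of them. {\em Credibility-limited revision} \cite{HFCF01} lets the agent reject an input. {\em Two level credibility-limited revision} (two level CL revision) \cite{Bon19,Gar22} adds a third response, in which she does not accept the input but stops believing its negation. Garapa, Ferm\'e and Reis \cite{GFR23} identified the postulates under which all three responses are governed by one system of spheres.

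The weaker postulates must still hold for all inputs. A language with $n$ atoms has $2^{2^n}$ non-equivalent sentences, so this hypothesis cannot in practice be verified by questioning an agent, and one mistake is enough to falsify it. The representation theorems are then silent. This raises a basic question about the sphere model: {\em if an agent obeys the postulates most of the time, is there a system of spheres that explains most of her revisions?}

The usual proofs do not answer it. They apply the postulates to specially chosen sentences, which may all be among the exceptions. Nor is it enough to treat each world with a small error, since an outcome may have exponentially many models and we want to recover it exactly.

In this paper we give a positive answer for finite languages and for a class of input distributions that we call {\em diffuse}. This class contains the uniform distribution, sparse distributions and distributions with bounded correlations. We assume closure and extensionality, and check the other postulates of \cite{GFR23} only on two random sentences and their disjunction. If the check fails with a small probability $\varepsilon$, then the operator coincides with a sphere-based one outside a set of inputs of probability $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. The constant does not depend on the language or on the number of spheres, and the order of the bound, logarithm included, is optimal. We deduce a corresponding version of Grove's theorem, and a test of the sphere model whose number of questions does not depend on the language. We also show that this stability is lost for arbitrary input distributions, and that it is lost for partially ordered plausibility even when the distribution is diffuse.

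Section \ref{sec:back} fixes the notation and recalls the exact representation theorem. Section \ref{sec:approx} defines approximate satisfaction of the postulates. Section \ref{sec:main} states the results. Section \ref{sec:rel} discusses related works and Section \ref{sec:conc} concludes. Complete proofs are given in the Appendix.

\section{Background}\label{sec:back}

\subsection{Formal Preliminaries}

Throughout, $\LP$ is a propositional language with finitely many atoms, $Cn$ is classical consequence and $W$ is the set of possible worlds. Subsets of $W$ are called {\em propositions}. We write $\norm{\cdot}$ for the set of models of a sentence or of a set of sentences. The symbol $\K$ denotes a consistent belief set, so $\K=Cn(\K)$ and $\norm{\K}\neq\emptyset$, and $\K+\alpha$ is $Cn(\K\cup\{\alpha\})$. For a proposition $A$ and a world $z$, we abbreviate $A\cup\{z\}$ by $A+z$ and $A\setminus\{z\}$ by $A-z$.

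An {\em operator} $\odot$ on $\K$ assigns a belief set $\K\odot\alpha$ to each sentence $\alpha$, and assigns the same set to equivalent sentences. Thus {\em closure} and {\em extensionality} are part of the definition. We identify sentences with propositions, and describe $\odot$ by the function $c$ given by $c(\norm{\alpha})=\norm{\K\odot\alpha}$.

\subsection{Revision Postulates}

The following nine postulates, together with closure and extensionality, are those of \cite[Theorem 1]{GFR23}. We write $A=\norm{\alpha}$ and $B=\norm{\beta}$.

\post{Consistency preservation}{$\K\odot\alpha$ is consistent.}{$c(A)\neq\emptyset$.}
\post{Inclusion}{$\K\odot\alpha\subseteq\K+\alpha$.}{$\norm{\K}\cap A\subseteq c(A)$.}
\post{Vacuity}{If $\neg\alpha\notin\K$, then $\K+\alpha\subseteq\K\odot\alpha$.}{if $A$ meets $\norm{\K}$, then $c(A)\subseteq\norm{\K}\cap A$.}
\post{Weak relative success}{$\alpha\in\K\odot\alpha$ or $\K\odot\alpha\subseteq\K$.}{$c(A)\subseteq A$ or $\norm{\K}\subseteq c(A)$.}
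\post{N-recovery}{$\K\subseteq(\K\odot\alpha)+\neg\alpha$.}{$c(A)\setminus A\subseteq\norm{\K}$.}
\post{Strict improvement}{If $\alpha\in\K\odot\alpha$ and $\vdash\alpha\to\beta$, then $\beta\in\K\odot\beta$.}{if $c(A)\subseteq A\subseteq B$, then $c(B)\subseteq B$.}
\post{N-persistence}{If $\neg\beta\in\K\odot\beta$, then $\neg\beta\in\K\odot\alpha$.}{if $c(B)\cap B=\emptyset$, then $c(A)\cap B=\emptyset$.}
\post{Disjunctive overlap}{$(\K\odot\alpha)\cap(\K\odot\beta)\subseteq\K\odot(\alpha\vee\beta)$.}{$c(A\cup B)\subseteq c(A)\cup c(B)$.}
\post{Disjunctive inclusion}{If $\neg\alpha\notin\K\odot(\alpha\vee\beta)$, then $\K\odot(\alpha\vee\beta)\subseteq\K\odot\alpha$.}{if $c(A\cup B)$ meets $A$, then $c(A)\subseteq c(A\cup B)$.}

\medskip
An {\em AGM revision} is an operator that satisfies inclusion, vacuity, the two disjunctive postulates, {\em success} ($\alpha\in\K\odot\alpha$) and {\em consistency} ($\K\odot\alpha$ is consistent whenever $\alpha$ is). Credibility-limited revisions satisfy {\em relative success}: $\alpha\in\K\odot\alpha$ or $\K\odot\alpha=\K$.

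\subsection{Sphere-based Revisions}

In a finite language, the construction of \cite{GFR23} takes the following form.

\begin{definition}[\cite{GFR23}]
A two level system of spheres centred on $\norm{\K}$ is a pair $(\Sph_i,\Sph)$, where $\Sph$ is a chain of propositions with least element $\norm{\K}$ and $\Sph_i$ is a non-empty initial segment of $\Sph$. If some sphere meets $A$, let $S_A$ be the least such sphere. The operator induced by $(\Sph_i,\Sph)$ is given by
\[
c(A)=\begin{cases}
S_A\cap A&\text{if }S_A\in\Sph_i,\\
\norm{\K}\cup(S_A\cap A)&\text{if }S_A\in\Sph\setminus\Sph_i,\\
\norm{\K}&\text{if no sphere meets }A.
\end{cases}
\]
We call such operators sphere-based.
\end{definition}

\begin{observation}[{\cite[Theorem 1]{GFR23}}]\label{obs:exact}
An operator on $\K$ satisfies the nine postulates above if and only if it is sphere-based.
\end{observation}

The case $\Sph_i=\Sph$ gives sphere-based credibility-limited revisions \cite{HFCF01}. If moreover $W\in\Sph$, and $c(\emptyset)$ is redefined to be $\emptyset$, we obtain exactly the AGM revisions \cite{Gro88}.

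\section{Approximate Two Level Credibility-limited Revisions}\label{sec:approx}

To speak of most inputs we need a probability distribution $\mu$ on propositions. The ratio $\mu(X+z)/\mu(X)$ gives the odds that $z$ is a model of the input, when its other models are those in $X$. We ask that these odds be bounded, and that they depend on $X$ only up to a bounded factor.

\begin{definition}
Let $\Gamma\geq1$. A distribution $\mu$ on propositions is $\Gamma$-diffuse if, for every world $z$ and all propositions $X,Y$ that do not contain $z$:

{\bf (D1)} $\mu(X+z)\,\mu(Y)\leq\Gamma\,\mu(X)\,\mu(Y+z)$;

{\bf (D2)} $\mu(X+z)\leq\Gamma\,\mu(X)$.
\end{definition}

No lower bound is placed on the odds, and different worlds may have very different odds. Here are three examples.

\noindent
- A {\em product distribution} includes each world $z$ independently, with probability $p_z$. If all $p_z\leq1/2$, it is $1$-diffuse. The choice $p_z=1/2$ is the uniform distribution on propositions. Small values of $p_z$ give informative inputs, for which many spheres may matter. Taking $p_z=0$ on $\norm{\K}$ gives only belief-contravening inputs.\\
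- Given numbers $p_z\leq1/2$, any mixture of product distributions whose parameters lie in the intervals $[p_z/2,p_z]$ is $3$-diffuse.\\
- If $\mu(A)$ is proportional to $\exp(\sum_{z\in A}h_z+\sum_{\{v,z\}\subseteq A}J_{vz})$, where $h_z\leq0$ and $\sum_v|J_{vz}|\leq J$ for all $z$, then $\mu$ is $e^{2J}$-diffuse.

\subsection{Approximate satisfaction of the postulates}

\begin{definition}
An operator $\odot$ passes at the pair $(\alpha,\beta)$ if it satisfies all instances of the nine postulates in which the variables range over $\alpha$, $\beta$ and $\alpha\vee\beta$. Its defect with respect to $\mu$ is the probability that it does not pass at a pair drawn independently from $\mu$. The distance between two operators is
\[
d_\mu(\odot,\odot')=\mu\{\norm{\alpha}:\K\odot\alpha\neq\K\odot'\alpha\}.
\]
The distribution of the disjunction of two independent inputs is denoted by $\mu^\vee$.
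\end{definition}

Checking a pair takes three revisions. Note that the distance gives no credit to outcomes that are merely similar.

We call $A$ {\em accepted} if $c(A)\subseteq A$, and we put $m(A)=c(A)\cap A$. The next observation separates the question of acceptance from that of which models of the input are retained.

\begin{observation}\label{obs:local}
Suppose that $\odot$ passes at $(A,B)$. Let $U=A\cup B$ and $X\in\{A,B,U\}$.\\
(a) If $X$ meets $\norm{\K}$, then $c(X)=\norm{\K}\cap X$. If $X$ is accepted, then $c(X)=m(X)\neq\emptyset$. If $X$ is not accepted, then $c(X)=\norm{\K}\cup m(X)$.\\
(b) $U$ is accepted if and only if $A$ or $B$ is accepted.\\
(c) If $A$ is accepted and $B$ is not, then $m(U)\neq\emptyset$ and $m(U)\cap B=\emptyset$.
\end{observation}

The function $m$ can be studied on its own, as a choice function that is allowed to choose nothing.

\begin{definition}
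A selection is a function $m$ on propositions with $m(A)\subseteq A$ for all $A$. A pair $(A,B)$ with union $U$ is coherent for $m$ if, for both $X=A$ and $X=B$:

{\bf (C1)} if $m(U)$ meets $X$, then $m(X)=m(U)\cap X$;

{\bf (C2)} if $m(U)=\emptyset$, then $m(X)=\emptyset$.

\noindent A selection is ranked if there is $\rho:W\to\mathbb N\cup\{\infty\}$ such that $m(A)$ always consists of the elements of $A$ of least finite rank (and is empty if $A$ has no element of finite rank).
\end{definition}

Condition (C1) is an instance of Arrow's choice axiom \cite{Arr59}. The selection of a sphere-based operator is ranked, and all pairs are coherent for a ranked selection.

\begin{observation}\label{obs:coh}
If $\mu$ is $\Gamma$-diffuse and $\odot$ has defect $\varepsilon$, then a random pair is incoherent for the selection $m(A)=c(A)\cap A$ with probability at most $(3+2\Gamma)\varepsilon$.
\end{observation}

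\section{Systems of Spheres for Approximate Revisions}\label{sec:main}

The spheres will be read off from the behaviour of the agent. The {\em score} of a world $z$ is
\[
b(z)=\mu\{B:z\notin B\text{ and }m(B+z)=\{z\}\}.
\]
It measures how often $z$, when added to a random input, displaces all the models of that input. We group the worlds into bands of nearly equal score. Within each band, a majority vote discards the worlds that are not normally retained. Adding what remains of the bands to $\norm{\K}$, in order of decreasing score, produces the spheres. The boundary between the two levels of credibility is placed where the score is approximately the probability that an input is not accepted.

\subsection{Representation theorems}

Let $\omega(\varepsilon)=\sqrt{\varepsilon\ln(e/\varepsilon)}$ for $0<\varepsilon\leq1$, and $\omega(0)=0$. This function is increasing and $\omega(\varepsilon)\geq\varepsilon$. Below, $C_\Gamma$ denotes a constant that depends only on $\Gamma$, and in particular not on $\LP$, $\K$ or the operator.

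\begin{theorem}\label{thm:main}
Let $\LP$ be a finite propositional language, $\K$ a consistent belief set and $\mu$ a $\Gamma$-diffuse distribution. Let $\odot$ be an operator on $\K$ with defect $\varepsilon$. Then:

1. There is a sphere-based operator $\odot'$ on $\K$ such that
\[
d_\mu(\odot,\odot')\leq C_\Gamma\,\omega(\varepsilon)\qquad\text{and}\qquad d_{\mu^\vee}(\odot,\odot')\leq C_\Gamma\,\omega(\varepsilon).
\]

2. Conversely, $\varepsilon\leq2d_\mu(\odot,\odot')+d_{\mu^\vee}(\odot,\odot')$ for every sphere-based operator $\odot'$ on $\K$.
\end{theorem}

For $\varepsilon=0$ and uniform $\mu$, this is Observation \ref{obs:exact}. The approximating operator can also be chosen within the two classical subclasses.

\begin{corollary}\label{cor:agm}
Let $\LP$, $\K$ and $\mu$ be as in Theorem \ref{thm:main}, let $\odot$ be an operator on $\K$, and let $0\leq\varepsilon\leq1$.\\
(a) Suppose that, with probability at least $1-\varepsilon$, all instances of the AGM postulates over $\alpha$, $\beta$ and $\alpha\vee\beta$ hold. Then $d_\mu(\odot,\star)\leq C_\Gamma\,\omega(\varepsilon)$ for some AGM revision $\star$ on $\K$.\\
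(b) Suppose that $\odot$ has defect at most $\varepsilon$ and violates relative success with probability at most $\varepsilon$. Then $d_\mu(\odot,\odot')\leq C_\Gamma\,\omega(\varepsilon)$ for some sphere-based $\odot'$ with $\Sph_i=\Sph$.
\end{corollary}

It follows from Theorem \ref{thm:main} that the sphere model can be tested without reconstructing the spheres.

\begin{corollary}\label{cor:test}
Let $\LP$, $\K$ and $\mu$ be as in Theorem \ref{thm:main}, and let $0<d\leq1$. Draw $\lceil C_\Gamma d^{-2}\ln(e/d)\rceil$ independent pairs of inputs. A sphere-based operator passes at all of them. An operator whose distance $d_\mu$ from every sphere-based operator is at least $d$ fails at one of them with probability at least $0.99$.
\end{corollary}

The main step towards Theorem \ref{thm:main} is a statement about choice functions.

\begin{theorem}\label{thm:choice}
Let $W$ be a finite set and $\mu$ a distribution on its subsets that satisfies (D1). Let $m$ be a selection for which a random pair is incoherent with probability $\eta$. Then there is a ranked selection $m'$ with $\mu\{A:m(A)\neq m'(A)\}\leq C_\Gamma\,\omega(\eta)$.
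\end{theorem}

\subsection{Limits of approximate representation}

The order of the bound in Theorem \ref{thm:main} cannot be improved, even for $\Gamma=1$ and for agents who accept every consistent input.

\begin{theorem}\label{thm:lower}
For every $n\geq2$ there are a finite language, a consistent belief set, a $1$-diffuse product distribution $\mu$ and an operator $\odot$ that accepts every consistent input, such that the defect of $\odot$ is at most $8(\ln n)/n^2$ and $d_\mu(\odot,\odot')\geq(\ln n)/(36n)$ for every sphere-based $\odot'$.
\end{theorem}

Indeed, $\omega(8(\ln n)/n^2)$ is of order $(\ln n)/n$. The last observation shows that some hypothesis on $\mu$ is needed, and that it matters that plausibility is totally preordered.

\begin{observation}\label{obs:limits}
Let $n\geq2$.\\
(a) There are an operator and a distribution $\mu$ such that the defect is at most $1/(n-1)$, and the distance $d_\mu$ from every sphere-based operator is at least $1/3$.\\
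(b) There are a selection $m$ and a $1$-diffuse product distribution $\mu$ with the following properties. With probability at least $1-8/n$, some strict partial order on $A\cup B$ satisfies $m(X)=\min X$ for all $X\subseteq A\cup B$. Yet $\mu\{A:m(A)\neq\min A\}\geq1/100$ for every strict partial order on $W$.
\end{observation}

\section{Related Works}\label{sec:rel}

We know of no earlier approximate form of Grove's theorem or of its non-prioritized variants. The closest works are the following.

\noindent
- In \cite{Gro88}, \cite{HFCF01} and \cite{GFR23}, exact sphere representations were obtained for AGM, credibility-limited and two level CL revisions, respectively. They also cover infinite languages, which ours do not. In \cite{Gar22}, wider classes of two level operators were characterized. In \cite{BV26}, representation theorems were given for revisions based on interval orders and biorders. In all these works the postulates hold for every input.\\
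- In \cite{Arr59}, choice by a total preorder was characterized by the axiom behind (C1). The connection between choice and belief change was developed in \cite{Rot01} and, for two level operators, in \cite{Bon22}. The distance in Theorem \ref{thm:choice} is a weighted form of the index of \cite{HM85}, which counts the observations that must be discarded to make the others rationalizable. Theorem \ref{thm:choice} bounds this global quantity by the frequency of a local violation.\\
- In \cite{BLR93}, it was shown that a function which is additive on most pairs is close to a homomorphism. Our question follows that pattern. In \cite{FLMM20}, a dimension-free theorem of this kind was proved for Boolean functions that approximately preserve conjunction, with an application to judgement aggregation.\\
- In \cite{DS14,DFH19}, agreement theorems were proved, according to which local assignments that usually agree are usually the exact restrictions of one global assignment. Lemma \ref{lem:maj} below is a theorem of this type, and decoding by majority comes from that literature. It corresponds to a single plausibility class. We prove it directly because we need it for correlated distributions.\\
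- In \cite{FS08}, it was shown that a tournament at distance $d$ from being transitive has a density of cyclic triples of order at least $d^2$. The square root in our bound has the same origin. The example for Theorem \ref{thm:lower} places cyclic triples at many depths, and this produces the logarithm.

\section{Conclusion}\label{sec:conc}

Exact representation theorems justify attributing a system of spheres to an agent who never violates the postulates. We have shown that, for finite languages and diffuse inputs, the attribution remains justified when violations are rare, and we have determined the worst-case order of the resulting error. One system accounts, up to that error, for which inputs are accepted, which only raise doubt, which are ignored, and what is believed in each case.

Diffuseness is a real restriction: it generally fails for distributions concentrated on short formulas. By Observation \ref{obs:limits} it cannot simply be dropped. We leave open which syntactically defined distributions admit a similar theorem.

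\section{Appendix}

In probabilities and expectations, $A$ and $B$ are independent with distribution $\mu$. We always write $U=A\cup B$. The notation $x\lesssim y$ means that $x\leq Cy$ for a constant $C$ that depends only on $\Gamma$. Of the exact representation theorems we use only that the constructions satisfy the postulates.

\subsection{From operators to selections}

\begin{proof}[Proof of Observation \ref{obs:local}]
(a) The first claim follows from inclusion and vacuity, the second from consistency preservation, and the third from weak relative success and N-recovery.

For (b) and (c), we first show that if $U$ is accepted and $c(U)$ meets $X\in\{A,B\}$, then $X$ is accepted. Suppose that $X$ is not accepted. By (a), $X$ misses $\norm{\K}$ and $\norm{\K}\subseteq c(X)$. Disjunctive inclusion gives $\norm{\K}\subseteq c(U)\subseteq U$. By vacuity, $c(U)\subseteq\norm{\K}$, so $c(U)$ misses $X$, a contradiction.

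If $U$ is accepted, then the non-empty set $c(U)$ meets $A$ or $B$, which is therefore accepted. The converse is strict improvement. This proves (b). In (c), $U$ is accepted by (b), so $m(U)=c(U)\neq\emptyset$, and this set misses $B$ by the previous paragraph.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:coh}]
At a passing pair, N-persistence gives (C2), and disjunctive inclusion gives $m(X)\subseteq m(U)\cap X$ whenever $m(U)$ meets $X$. So a passing pair is incoherent only if $(c(U)\cap X)\setminus c(X)\neq\emptyset$ for $X=A$ or $X=B$. By symmetry it suffices to show that this event, for $X=A$, has probability at most $(1+\Gamma)\varepsilon$.

Choose $z\in(c(U)\cap A)\setminus c(A)$ as a function of $(A,U)$. If $z\notin B$, the pair does not pass. Otherwise disjunctive overlap and N-recovery would give $z\in c(B)\setminus B\subseteq\norm{\K}$, and inclusion would give $z\in c(A)$. These pairs contribute at most $\varepsilon$.

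If $z\in B$, then $(A,B-z)$ has the same first component, union and chosen world, so it does not pass. The map $(A,B)\mapsto(A,B-z)$ is injective on these pairs, and $\mu(B)\leq\Gamma\mu(B-z)$ by (D2). They contribute at most $\Gamma\varepsilon$.
\end{proof}

\subsection{Construction of the ranking}

In this subsection, $\mu$, $m$ and $\eta$ are as in Theorem \ref{thm:choice}. The basic operation is to move a world from one input to the other, which does not change their union.

\begin{lemma}\label{lem:move}
Let $\mathcal P$ be a set of pairs $(A,B)$, each with a chosen world $z\in A\setminus B$. Suppose that $z$ can be recovered from the moved pair $(A-z,B+z)$, as happens when $z$ is a function of $U$. Then, for every function $F\geq0$,
\[
\sum_{(A,B)\in\mathcal P}\mu(A)\mu(B)\,F(A-z,B+z)\leq\Gamma\,\E F(A,B).
\]
In particular, the probability of $\mathcal P$ is at most $\Gamma$ times that of the set of moved pairs.
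\end{lemma}

\begin{proof}
The move is injective, and $\mu(A)\mu(B)\leq\Gamma\mu(A-z)\mu(B+z)$ by (D1).
\end{proof}

Write $A\prec B$ if $m(U)\neq\emptyset$ and $m(U)\cap B=\emptyset$, and let $G_A=\{B:A\prec B\}$. The relation $\prec$ is asymmetric. Hence, for every family $\cQ$ of propositions,
\begin{equation}\label{eq:half}
\sum_{B\in\cQ}\mu(B)\,\mu(\cQ\setminus G_B)\geq\tfrac12\,\mu(\cQ)^2.
\end{equation}
For a world $z$, let $G_z=G_{\{z\}}=\{B:z\notin B,\ m(B+z)=\{z\}\}$, so that $b(z)=\mu(G_z)$.

List the worlds in order of non-increasing score. Let $f(A)$ and $s(A)$ be the first and the second world of $A$, and let $l(A)$ be the last world of $m(A)$. When one of these does not exist, we use a dummy symbol $*$, placed after all worlds, with $G_*=\emptyset$ and $b(*)=0$. Note that $b(l(A))\leq b(f(A))$.

\begin{lemma}\label{lem:score}
There is a function $r\geq0$ with $\E\,r(A)\leq4\Gamma\eta$ such that, for every $A$, each of the following numbers is at most $r(A)$:
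\[
b(f(A))-b(l(A)),\qquad\mu(G_{f(A)}\setminus G_A),\qquad\mu(G_A\setminus G_{f(A)}),\qquad\mu(G_{s(A)}\setminus G_{f(A)}).
\]
\end{lemma}

\begin{proof}
Let $r=r'+r''+r'''$, where
\[
r'(A)=\mu(G_{f(A)}\setminus G_A),\qquad r''(A)=\mu(G_{s(A)}\setminus G_A),\qquad r'''(A)=\mu(G_A\setminus G_{l(A)}).
\]
Let $z=f(A)$ and $B\in G_z\setminus G_A$. Then $z\in A\setminus B$ and $m(B+z)=\{z\}$, so $z$ can be recovered from the moved pair. Suppose that the moved pair is coherent. By (C2), $m(U)\neq\emptyset$. Since $B\notin G_A$, the set $m(U)$ meets $B$. By (C1), so does $m(B+z)$, which is false. Hence the moved pair is incoherent, and Lemma \ref{lem:move} gives $\E\,r'\leq\Gamma\eta$. The same argument with $z=s(A)$ gives $\E\,r''\leq\Gamma\eta$.

Now let $B\in G_A\setminus G_{l(A)}$, and suppose that $(A,B)$ is coherent. Then $\emptyset\neq m(U)\subseteq A\setminus B$ and $m(A)=m(U)$. So $z=l(A)=l(U)$ lies in $A\setminus B$ and is a function of $U$. If the moved pair were coherent, (C1) would give $m(B+z)=\{z\}$, that is, $B\in G_z$. Hence it is incoherent, and $\E\,r'''\leq\eta+\Gamma\eta$.

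It remains to check the four bounds. We omit the argument $A$. The second bound holds by definition. The first follows from $b(f)-b(l)\leq\mu(G_f\setminus G_l)\leq r'+r'''$. Since $\mu(G_A)\leq b(l)+r'''\leq b(f)+r'''$, we have
\[
\mu(G_A\setminus G_f)=\mu(G_A)-b(f)+r'\leq r'+r''',
\]
which gives the third. Adding $r''=\mu(G_s\setminus G_A)$ gives the fourth.
\end{proof}

\paragraph{Bands.}
Fix $0<\delta\leq1$. For $\theta\in[0,\delta)$, the grid $\theta+\delta\mathbb Z$ cuts the real line into intervals $[t,t+\delta)$. Call $A$ {\em split} if $b(f(A))$ and $b(l(A))$ lie in different intervals. For a uniformly random $\theta$, this has probability at most $r(A)/\delta$. So we can fix $\theta$ for which the split propositions have total probability at most $4\Gamma\eta/\delta$.

Let $I_1,\dots,I_N$ be the intervals that meet $[0,1]$, from highest to lowest, so that $0\in I_N$. Define
\[
P_k=\{z\in W:b(z)\in I_k\},\qquad\cC_k=\{A:b(f(A))\in I_k\},\qquad\cR_k=\cC_k\cup\dots\cup\cC_N.
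\]
Thus $\cR_k$ consists of all subsets of $P_k\cup\dots\cup P_N$. If $A\in\cC_k$ is not split, then $m(A)\subseteq P_k$, and $m(A)$ can be empty only if $k=N$. Put
\begin{gather*}
u_k=\mu(\cR_k),\qquad\kappa_k=\mu(\cC_k),\qquad r_k=\sum_{A\in\cC_k}\mu(A)r(A),\\
\sigma_k=\mu\{A\in\cC_k:A\text{ is split}\},\qquad\eta_k=\Pr[(A,B)\text{ is incoherent and }U\in\cC_k].
\end{gather*}
Then
\begin{equation}\label{eq:sums}
\sum_k\eta_k=\eta,\qquad\sum_kr_k\lesssim\eta,\qquad\sum_k\sigma_k\lesssim\eta/\delta.
\end{equation}

The next lemma says that an input is seldom beaten by an input from the same band or from a lower one.

\begin{lemma}\label{lem:band}
Let $x_k=\Pr[A\in\cR_k,\ B\in\cC_k,\ A\prec B]$. Then
\[
x_k\lesssim\eta_k+u_k\sigma_k+\delta\kappa_k+\sqrt{\kappa_ku_kr_k}.
\]
\end{lemma}

\begin{proof}
{\bf Pairs with $A\notin\cC_k$.} Move $z=l(U)$, which lies in $A\setminus B$ and in a band below $P_k$. We have $U\in\cC_k$, $B+z\in\cC_k$ and $A-z\in\cR_k$. If the moved pair is coherent, then $m(B+z)=\{z\}$, so $B+z$ is split. By Lemma \ref{lem:move}, these pairs contribute at most $\Gamma(\eta_k+u_k\sigma_k)$.

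{\bf Pairs with $A\in\cC_k$.} We first show that members of $\cC_k$ beat nearly the same inputs. For arbitrary $A,B\in\cC_k$, let $v$ be the earlier and $z$ the later of $f(A)$ and $f(B)$, and put $q(A,B)=\mu(G_z\setminus G_v)$. Both scores lie in $I_k$, so
\[
\mu(G_v\setminus G_z)=b(v)-b(z)+q(A,B)\leq\delta+q(A,B).
\]
By Lemma \ref{lem:score},
\begin{equation}\label{eq:same}
\mu(G_A\setminus G_B)\leq\delta+r(A)+r(B)+q(A,B).
\end{equation}

We have $q(A,B)=0$ unless $v$ and $z$ are distinct worlds. Suppose that they are, and that $v=f(A)$. Then $v=f(U)\in A\setminus B$, and the first two worlds of $B+v$ are $v$ and $z$. Lemma \ref{lem:score} gives $q(A,B)\leq r(B+v)$. Moreover, $B+v\in\cC_k$ and $A-v\in\cR_k$. By Lemma \ref{lem:move} and the symmetry between $A$ and $B$,
\[
\sum_{A,B\in\cC_k}\mu(A)\mu(B)\,q(A,B)\leq2\Gamma u_kr_k.
\]
Let $y(A)=\sum_{B\in\cC_k}\mu(B)\,(r(A)+r(B)+q(A,B))$. Since $\kappa_k\leq u_k$, we obtain
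\[
\sum_{A\in\cC_k}\mu(A)\,y(A)\leq4\Gamma u_kr_k.
\]

Now fix $A\in\cC_k$ and let $o(A)=\mu(G_A\cap\cC_k)$. Apply \eqref{eq:half} to $\cQ=G_A\cap\cC_k$, and then use \eqref{eq:same}. This gives $\frac12o(A)^2\leq\delta\,o(A)+y(A)$, and therefore $o(A)\leq2\delta+\sqrt{2y(A)}$. By the Cauchy--Schwarz inequality, the pairs under consideration contribute
\[
\sum_{A\in\cC_k}\mu(A)\,o(A)\leq2\delta\kappa_k+\sqrt{8\Gamma\kappa_ku_kr_k}.\qedhere
\]
\end{proof}

To recover whole outcomes, without a union bound over their models, we use the following agreement lemma (compare \cite{DS14,DFH19}).

\begin{lemma}\label{lem:maj}
Let $\nu$ be a distribution on the subsets of a finite set that satisfies (D1), and let $g$ be a selection on that set. Call $(A,B)$ good if $g(A)=g(U)\cap A$ and $g(B)=g(U)\cap B$. Let $\xi$ be the probability that a pair drawn independently from $\nu$ is not good, and let
\[
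T=\bigl\{z:\nu\{B:z\in g(B+z)\}>1/2\bigr\}.
\]
Then $\nu\{A:g(A)\neq A\cap T\}\leq16(1+\Gamma)\xi$.
\end{lemma}

\begin{proof}
Let $D(A)$ be the symmetric difference of $g(A)$ and $A\cap T$, and let $a=\nu\{A:D(A)\neq\emptyset\}$. At a good pair, $D(A)=D(U)\cap A$ and $D(B)=D(U)\cap B$. By the definition of $T$, every $z$ satisfies $\nu\{B:z\in D(B+z)\}\leq1/2$.

Order the ground set linearly. When $D(A)\neq\emptyset$, let $\varphi(A)$ be its first element. Call $z$ {\em early} if
\[
\nu\{B:D(B)\text{ has an element before }z\}\leq1/4.
\]
If all elements are early, then $\varphi(A)$ exists and is early with probability $a$. Otherwise, considering the first element that is not early, we see that this probability exceeds $1/4$. In both cases it is at least $a/4$.

Fix $A$ such that $z=\varphi(A)$ is early. With probability at least $1/4$ over $B$, we have $z\notin D(B+z)$ and no element of $D(B)$ precedes $z$. The pairs $(A,B)$ so obtained have total probability at least $a/16$.

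Suppose that such a pair is good. Then $D(U)=D(A)\cup D(B)$, so $z=\varphi(U)$. Also $z\notin B$, for otherwise $z\in D(U)\cap B=D(B)=D(B+z)$. The moved pair is not good, because $z\in D(U)$ and $z\notin D(B+z)$. By Lemma \ref{lem:move} for $\nu$, we conclude that $a/16\leq\xi+\Gamma\xi$.
\end{proof}

\begin{lemma}\label{lem:rank}
There are sets $T_k\subseteq P_k$ such that every proposition $A$, outside a family of probability $\lesssim\eta/\delta+\delta\ln(e/\delta)$, has the following property:
\begin{equation}\label{eq:prop}
\text{if }A\in\cC_k,\text{ then }m(A)=A\cap T_k,\text{ and this set is empty only if }k=N.
\end{equation}
\end{lemma}

\begin{proof}
Let $k^*$ be the largest index with $u_{k^*}\geq\delta$. It exists because $u_1=1$. For $k>k^*$, put $T_k=\emptyset$. The corresponding families $\cC_k$ have total probability less than $\delta$.

Let $k\leq k^*$. The distribution $\mu$ conditioned on $\cR_k$ is a distribution on the subsets of $P_k\cup\dots\cup P_N$ that satisfies (D1). Apply Lemma \ref{lem:maj} to it and to $g(A)=m(A)\cap P_k$. This gives a set $T_k\subseteq P_k$.

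To bound $\xi$, suppose that $A,B\in\cR_k$ and $g(B)\neq g(U)\cap B$. Then $B$ meets $P_k$, so $B,U\in\cC_k$. If the pair is coherent, then $m(U)$ misses $B$, by (C1). Hence $g(B)\neq\emptyset$, and (C2) gives $m(U)\neq\emptyset$. Thus $A\prec B$. Allowing for the symmetric case, we get $u_k^2\,\xi\leq\eta_k+2x_k$. By Lemmas \ref{lem:band} and \ref{lem:maj},
\begin{equation}\label{eq:one}
\mu\{A\in\cR_k:m(A)\cap P_k\neq A\cap T_k\}\lesssim\frac{\eta_k+x_k}{u_k}\lesssim\frac{\eta_k}{\delta}+\sigma_k+\delta\frac{\kappa_k}{u_k}+\frac{r_k}{\delta}.
\end{equation}
Here we used $u_k\geq\delta$ and $2\sqrt{r_k\kappa_k/u_k}\leq r_k/\delta+\delta\kappa_k/u_k$.

For $k<k^*$ we have $\kappa_k/u_k=1-u_{k+1}/u_k\leq\ln(u_k/u_{k+1})$. Therefore
\[
\sum_{k\leq k^*}\frac{\kappa_k}{u_k}\leq\ln\frac1{u_{k^*}}+1\leq\ln(e/\delta).
\]
By \eqref{eq:sums}, the sum of \eqref{eq:one} over $k\leq k^*$ is $\lesssim\eta/\delta+\delta\ln(e/\delta)$. Finally, discard the split propositions, which have probability $\lesssim\eta/\delta$. All remaining propositions satisfy \eqref{eq:prop}.
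\end{proof}

For $0<\varepsilon\leq1$, the number $\delta=\sqrt{\varepsilon/\ln(e/\varepsilon)}$ lies in $[\varepsilon,1]$, and therefore
\begin{equation}\label{eq:opt}
\varepsilon/\delta+\delta\ln(e/\delta)\leq2\,\omega(\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:choice}]
Give rank $k$ to the worlds in $T_k$ and rank $\infty$ to all other worlds. Let $m'$ be the resulting selection. A proposition $A\in\cC_k$ misses $T_j$ for all $j<k$, so \eqref{eq:prop} implies $m(A)=m'(A)$. If $\eta>0$, use Lemma \ref{lem:rank} and \eqref{eq:opt} with $\varepsilon=\eta$. If $\eta=0$, let $\delta$ tend to $0$ and use that there are only finitely many selections.
\end{proof}

\subsection{Proofs of the representation theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 2 follows from Observation \ref{obs:exact}, since $\odot$ passes at $(A,B)$ whenever it agrees with $\odot'$ on $A$, $B$ and $U$.

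For part 1, let $m(A)=c(A)\cap A$. By Observation \ref{obs:coh}, $\eta\lesssim\varepsilon$. Fix $0<\delta\leq1$ and carry out the construction of the previous subsection.

\medskip\noindent{\bf The boundary between the two levels.}
Let $\cN$ be the family of propositions that are not accepted, and let $\lambda=\mu(\cN)$. Let $t$ be the grid point in $(\lambda-2\delta,\lambda-\delta]$. Put
\[
\psi(A)=\mu\{B:\odot\text{ does not pass at }(A,B)\},
\]
and call $A$ {\em typical} if $r(A)+\psi(A)\leq\delta$. By Markov's inequality, the other propositions have probability $\lesssim\varepsilon/\delta$. By Lemma \ref{lem:score}, $|b(f(A))-\mu(G_A)|\leq r(A)$.

If $A$ is typical and accepted, Observation \ref{obs:local}(c) gives $\mu(G_A)\geq\lambda-\psi(A)$. Hence $b(f(A))\geq\lambda-\delta\geq t$.

Let $\cQ$ be the family of typical $A\in\cN$ with $b(f(A))\geq t$, and let $A\in\cQ$. If $B$ is accepted and $(A,B)$ passes, then $B\prec A$, so $B\notin G_A$. Thus $\mu(G_A\setminus\cN)\leq\psi(A)$, and
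\[
\mu(G_A\cap\cN)\geq t-r(A)-\psi(A)\geq\lambda-3\delta.
\]
It follows that $\mu(\cQ\setminus G_A)\leq\mu(\cN\setminus G_A)\leq3\delta$. By \eqref{eq:half}, $\mu(\cQ)\leq6\delta$.

Let $h$ be the number of indices $k$ with $I_k\subseteq[t,\infty)$. We have shown that, outside a family of probability $\lesssim\varepsilon/\delta+\delta$,
\begin{equation}\label{eq:acc}
A\in\cC_k\text{ is accepted if and only if }k\leq h.
\end{equation}

\medskip\noindent{\bf The spheres.}
For $0\leq k\leq N$, let $S_k=\norm{\K}\cup T_1\cup\dots\cup T_k$. Put
\[
\Sph_i=\{S_0,\dots,S_h\},\qquad\Sph=\{S_0,\dots,S_N\}.
\]
This is a two level system of spheres centred on $\norm{\K}$. Let $\odot'$ be the induced operator, with associated functions $c'$ and $m'$.

Suppose that $A\in\cC_k$ satisfies \eqref{eq:prop}, \eqref{eq:acc} and the conclusions of Observation \ref{obs:local}(a). The last requirement excludes a family of probability at most $\varepsilon$. We claim that $c(A)=c'(A)$.

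If $A$ meets $\norm{\K}$, both sets equal $\norm{\K}\cap A$. Assume that it does not. If $m(A)=\emptyset$, then $k=N$ and $A$ misses every sphere, so both sets equal $\norm{\K}$. If $m(A)\neq\emptyset$, then $S_k\cap A=m(A)$, while $S_j\cap A=\emptyset$ for $j<k$. So $S_A=S_k$, and this sphere belongs to $\Sph_i$ exactly when $k\leq h$. Both sets then equal $m(A)$ if $k\leq h$, and $\norm{\K}\cup m(A)$ if $k>h$. This proves the claim, and so
\[
\Delta:=d_\mu(\odot,\odot')\lesssim\varepsilon/\delta+\delta\ln(e/\delta).
\]

\medskip\noindent{\bf Disjunctions.}
Suppose first that $m(U)\neq m'(U)$. As a function of $U$, choose a set $Z\subseteq U$ of at most two worlds that meets the symmetric difference of $m(U)$ and $m'(U)$, and meets each of these two sets that is non-empty. Move the worlds of $Z\setminus A$ from $B$ to $A$, obtaining a pair $(A',B')$ with union $U$ and $Z\subseteq A'$.

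If this pair is coherent for $m$, then $m(A')=m(U)\cap A'$. It is always coherent for $m'$, so $m'(A')=m'(U)\cap A'$. Hence either it is incoherent for $m$, or $c(A')\neq c'(A')$. Each pair $(A',B')$ has at most four preimages, and $\mu(A)\mu(B)\leq\Gamma^2\mu(A')\mu(B')$. Therefore
\[
\Pr[m(U)\neq m'(U)]\leq4\Gamma^2(\eta+\Delta).
\]

Suppose next that $m(U)=m'(U)$, that $\odot$ passes at $(A,B)$, and that $c$ and $c'$ agree on $A$ and $B$. By Observation \ref{obs:local}(b), $U$ is accepted by both operators or by neither. By part (a) of that observation, $c(U)=c'(U)$. Altogether, $d_{\mu^\vee}(\odot,\odot')\lesssim\varepsilon+\Delta$.

If $\varepsilon>0$, choose $\delta$ as in \eqref{eq:opt}. If $\varepsilon=0$, let $\delta$ tend to $0$ and use that there are only finitely many operators on $\K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agm}]
(a) Let $\odot_0$ agree with $\odot$ except that it returns $\K$ on inconsistent inputs. At a pair where the AGM instances hold, $\odot_0$ passes. Indeed, the five one-variable postulates hold at $\emptyset$ by definition, and at non-empty inputs by success, consistency, inclusion and vacuity. Among $A$, $B$ and $U$, exactly the non-empty ones are accepted by $\odot_0$, which gives strict improvement and N-persistence. An instance of a disjunctive postulate is trivial if one disjunct is inconsistent, and is unchanged otherwise.

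Apply Theorem \ref{thm:main} to $\odot_0$, obtaining an operator $\odot'$ induced by $(\Sph_i,\Sph)$. Let $\star$ be the AGM revision given by $\Sph\cup\{W\}$. It agrees with $\odot'$ on every input that $\odot'$ accepts. Hence it agrees with $\odot$ on every consistent input at which $\odot$ satisfies success and $\odot_0$ agrees with $\odot'$. It also agrees with $\odot$ on the inconsistent input, if $\odot$ satisfies success there. So $d_\mu(\odot,\star)\leq d_\mu(\odot_0,\odot')+\varepsilon$.

(b) Let $(\Sph_i,\Sph)$ be given by Theorem \ref{thm:main}. Replacing it by $(\Sph_i,\Sph_i)$ changes the outcome only when $S_A\in\Sph\setminus\Sph_i$, and on these inputs the original outcome violates relative success. So the distance from $\odot$ increases by at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
The first claim follows from Observation \ref{obs:exact}. For the second, Theorem \ref{thm:main} gives $d^2\lesssim\varepsilon\ln(e/\varepsilon)\leq2\sqrt\varepsilon$, where $\varepsilon$ is the defect. Hence $\ln(e/\varepsilon)\lesssim\ln(e/d)$, and so $d^2/\ln(e/d)\lesssim\varepsilon$. The probability of passing at $j$ independent pairs is at most $e^{-j\varepsilon}$, which is below $0.01$ when $j\geq5/\varepsilon$.
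\end{proof}

\subsection{Proofs of the lower bounds}

A {\em cyclic block} is a set of three worlds $x,y,z$ in which $x$ beats $y$, $y$ beats $z$ and $z$ beats $x$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a language with at least $3n$ worlds. Let $\norm{\K}$ consist of one world, and let $V_2,\dots,V_n$ be disjoint cyclic blocks that do not contain it. The {\em leading block} of a proposition is the block of largest index that it meets.

If $A$ is empty or meets $\norm{\K}$, put $c(A)=\norm{\K}$. Otherwise, if $A$ meets no block, put $c(A)=A$. In the remaining case, let $c(A)$ consist of one world of $A$ in its leading block. If there are exactly two such worlds, take the one that beats the other. If there are three, take any of them.

Include each world of $V_j$ independently with probability $p_j$, where $(1-p_j)^3=1-1/j$, and include no other world. Then $1/(3j)\leq p_j\leq1/j\leq1/2$. A random input misses all blocks of index greater than $j$ with probability $\prod_{i=j+1}^n(1-1/i)=j/n$.

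\medskip\noindent{\bf The defect.}
Suppose that $U$ is empty or has at most two worlds in its leading block. We construct a linear order in which the world of $\norm{\K}$ comes first, followed by the blocks in order of decreasing index and then by the other worlds. In the leading block of $U$, put the world of $c(U)$ first. At most one of $A$ and $B$ has a different leading block, and in that block we put its chosen world first. Take as $\Sph_i=\Sph$ the non-empty initial segments of this order. The induced operator agrees with $\odot$ on $A$, $B$ and $U$, so the pair passes. Thus the defect is at most
\[
\sum_{j=2}^n\Bigl(\frac jn\Bigr)^2(2p_j)^3\leq\frac8{n^2}\sum_{j=2}^n\frac1j\leq\frac{8\ln n}{n^2}.
\]

\medskip\noindent{\bf The distance.}
Let $\odot'$ be sphere-based, and let $x$ beat $y$ in $V_j$. Consider the inputs $A$ in the support of $\mu$ that have leading block $V_j$ and satisfy $A\cap V_j=\{x,y\}$. Their total probability is $(j/n)\,p_j^2(1-p_j)\geq1/(18jn)$. If $\odot'$ agrees with $\odot$ on one of them, then some sphere contains $x$ but not $y$. Since the spheres are nested, this cannot hold for all three pairs in $V_j$. These families of inputs are disjoint for different $j$, so
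\[
d_\mu(\odot,\odot')\geq\frac1{18n}\sum_{j=2}^n\frac1j\geq\frac1{18n}\ln\frac{n+1}2\geq\frac{\ln n}{36n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:limits}]
(a) Use the operator of the previous proof, with $\mu$ uniform on the two-element subsets of the blocks. A pair can fail only if both inputs lie in the same block, which has probability $1/(n-1)$. Every sphere-based operator differs from $\odot$ on at least one of the three inputs in each block.

(b) Take $n^2$ disjoint cyclic blocks. Include each of their worlds independently with probability $p=1/n$, and include no other world. Let $m(A)$ consist of the worlds of $A$ that no world of $A$ beats. The set $U$ contains a whole block with probability at most $n^2(2p)^3=8/n$. If it does not, the beating relation on $U$ consists of disjoint pairs, and is the required strict partial order.

Now let $<$ be any strict partial order on $W$. Let $\mathcal D=\{A:m(A)\neq\min_<A\}$ and $d=\mu(\mathcal D)$. In block $i$, choose worlds $x_i,y_i$ such that $x_i$ beats $y_i$ but $x_i\not<y_i$. With probability
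\[
1-\bigl(1-p^2(1-p)\bigr)^{n^2}\geq1-e^{-1/2}>0.39,
\]
the input $A$ meets some block $i$ exactly in $\{x_i,y_i\}$. Take the least such $i$. Then $y_i\notin m(A)$ and $y_i\in m(A-x_i)$, whereas $y_i$ is $<$-minimal in both $A$ and $A-x_i$ or in neither. So $A\in\mathcal D$ or $A-x_i\in\mathcal D$.

Let $Y(X)$ be the number of indices $i$ with $y_i\in X$. The inputs $A$ that are sent to a given $X$ by $A\mapsto A-x_i$ have total probability at most $\mu(X)Y(X)\,p/(1-p)\leq2\mu(X)Y(X)/n$. The variable $Y$ is binomial with mean $n$, so $\E\,Y^2\leq2n^2$. By the Cauchy--Schwarz inequality, $0.39<d+\sqrt{8d}$. This forces $d\geq1/100$.
\end{proof}

\end{document}
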